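# A Short Proof of the Consistency Rate of the Wilcoxon-Type Change-Point Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerstenberger's theorem states that, for $L_1$ near epoch dependent data, the Wilcoxon-type estimator locates a change of magnitude $\Delta_n$ with error $O_P(\Delta_n^{-2})$. We give a short, self-contained proof. A deterministic inequality shows that the Wilcoxon functional is Lipschitz at continuous distributions with respect to an $L_1$ distance of distribution functions. This reduces the theorem to a maximal inequality for sums of indicators with one fixed threshold, which we derive from Doob's inequality. The proof needs no Hoeffding decomposition, no limit theorem and no preliminary consistency step. It also removes the assumption on the joint distributions of the observations.

KEYWORDS: Wilcoxon statistic; change-point estimator; near epoch dependence; quantile coupling

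## 1 Introduction

When the level of a time series shifts, one wants to know how accurately the time of the shift can be estimated. Bai (1994) answered this question for the least squares estimator, and Antoch et al. (1995) for CUSUM-type estimators. For independent data, Darkhovsky (1976) used the Mann–Whitney statistic and Dümbgen (1991) used general seminorms of empirical measures. Ben Hariz et al. (2007) extended the latter approach to dependent data, with rates that lose at least a logarithmic factor for shrinking changes. Betken (2017) and Gerstenberger (2017) studied the Wilcoxon statistic

$$W_n(k)=\sum_{i=1}^{k}\sum_{j=k+1}^{n}\big(1_{\{X_i\le X_j\}}-1/2\big)$$

and the estimator

$$\hat k=\min\Big\{k:\ |W_n(k)|=\max_{1\le l<n}|W_n(l)|\Big\}. \tag{1}$$

Betken treats long-range dependent functions of Gaussian processes, using a limit theorem for the empirical process in the supremum norm. Gerstenberger treats $L_1$ near epoch dependent processes and obtains the rate $O_P(\Delta_n^{-2})$.

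Gerstenberger's argument is the only earlier proof of this result that we know. It establishes consistency first and the rate afterwards. It uses two Hoeffding decompositions, the 1-continuity theory and moment inequalities of Borovkova et al. (2001), the limit theorem and the bounds for degenerate U-statistics of Dehling et al. (2015), and two general maximal inequalities.

In this paper we prove the theorem in three steps, of which the first two are deterministic.

1. The Wilcoxon statistic of any two samples is controlled by the *integrated* errors of their empirical distribution functions (Lemma 3.1). The samples may be dependent, may overlap and may contain ties.
2. The increment of $W_n$ between $k$ and the change-point is a signed sum of three such statistics. Hence a single inequality excludes all distant $k$ at once (Proposition 3.1).
3. By Fubini's theorem, the integrated error can be estimated one threshold at a time (Lemmas 4.1 and 4.2).

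The main point is Lemma 3.1, which we have not seen stated elsewhere. Its proof combines the classical quantile coupling (see Vallender, 1974) with the observation that two points can change order only if their displacements cover the distance between them. Related bounds for misordered pairs are the inequality of Diaconis and Graham (1977) and the $L_1$ bounds used in bipartite ranking, see e.g. Clémençon and Depecker (2013, Appendix B). Estimating one test function at a time, with a dyadic splitting of the time range, is also the strategy of Ben Hariz et al. (2007, Theorem 1). The martingale argument in Lemma 4.1 is due to McLeish (1975).

Section 2 states the theorem. Section 3 contains the two deterministic steps and the proof of the theorem, and Section 4 contains the maximal inequalities. Section 5 states Doob's inequality, the only result that we quote.

## 2 Definitions, assumptions and main result

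The observations are

$$X_i=\begin{cases}Y_i+\mu, & 1\le i\le k^*,\\ Y_i+\mu+\Delta_n, & k^*<i\le n,\end{cases} \tag{2}$$

where $(Y_j)$ is a stationary process with marginal distribution function $F$.

**Assumption 2.1.**

a) $k^*=[n\theta]$ for some $0<\theta<1$.

b) $\Delta_n\to0$ and $n\Delta_n^2\to\infty$ as $n\to\infty$.

c) $F$ has a bounded density $f$.

The dependence of $(Y_j)$ is described through a second process $(Z_j)$, where $(Y_j,Z_j)_{j\in\mathbb Z}$ is strictly stationary. This covers the case in which $Y_j$ is a fixed function of $Z_j,Z_{j-1},\dots$. Write $\mathcal F_a^b=\sigma(Z_j:a\le j\le b)$.

**Definition 2.1.** The process $(Z_j)$ is *absolutely regular* if

$$\beta_r=\sup_{j\ge1}\mathrm E\sup_{A\in\mathcal F_1^j}\big|\mathrm P(A\mid\mathcal F_{j+r}^\infty)-\mathrm P(A)\big|\to0,\qquad r\to\infty.$$

We use only the consequence

$$|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|\le\beta_r,\qquad A\in\mathcal F_{-\infty}^{j},\ B\in\mathcal F_{j+r}^\infty. \tag{3}$$

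If $A$ depends on finitely many coordinates, (3) follows from stationarity and integration over $B$. For general $A$ it follows by approximation.

**Definition 2.2.** The process $(Y_j)$ is *$L_1$ near epoch dependent* ($L_1$ NED) on $(Z_j)$, with approximation constants $a_r\to0$, if $\mathrm E|Y_1|<\infty$ and

$$\mathrm E\big|Y_i-\mathrm E(Y_i\mid\mathcal F_{i-r}^{i+r})\big|\le a_r,\qquad r\ge0.$$

Gerstenberger centres the window at $i-1$, which amounts to renumbering $(Z_j)$. We impose her summability condition

$$\sum_{r=1}^\infty r^2\big(\beta_r+\sqrt{a_r}\big)<\infty. \tag{4}$$

**Theorem 2.1.** *Suppose that (2) and Assumption 2.1 hold, and that $(Y_j)$ is $L_1$ NED on an absolutely regular process, with coefficients satisfying (4). Then the estimators $\hat k$ in (1) and $\hat\theta=\hat k/n$ satisfy*

$$|\hat k-k^*|=O_P\Big(\frac1{\Delta_n^2}\Big),\qquad |\hat\theta-\theta|=O_P\Big(\frac1{n\Delta_n^2}\Big). \tag{5}$$

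This contains Theorem 2.1 of Gerstenberger (2017). There $F$ has a bounded second derivative, which implies Assumption 2.1 c), since by Taylor's formula

$$F'(x)\le F(x+1)-F(x)+\tfrac12\|F''\|_\infty\le1+\tfrac12\|F''\|_\infty.$$

Her further assumptions $\mathrm EY_1=0$ and $\mathrm P(x\le Y_1-Y_k\le y)\le C|y-x|$ are not needed.

## 3 Properties of the Wilcoxon statistic and proof of Theorem 2.1

Since $W_n$ does not depend on $\mu$, we take $\mu=0$. The change $\Delta_n$ may have either sign. The letter $C$ stands for constants that depend only on $\|f\|_\infty$, $(a_r)$ and $(\beta_r)$.

### 3.1 Lipschitz property of the Wilcoxon functional

For distribution functions $G$ and $H$ put

$$T(G,H)=\int G\,dH=\mathrm P(\xi\le\zeta),$$

where $\xi\sim G$ and $\zeta\sim H$ are independent. If $G$ is continuous, then $T(G,G)=1/2$.

**Lemma 3.1.** *Let $K$ be a bounded, continuous, nondecreasing function, and let $G,H$ be distribution functions with $dG\le dK$ and $dH\le dK$. Then, for all distribution functions $\tilde G,\tilde H$,*

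$$\big|T(\tilde G,\tilde H)-T(G,H)\big|\le4\int\big(|\tilde G-G|+|\tilde H-H|\big)\,dK.$$

*Proof.* Let $U,V$ be independent and uniform on $(0,1)$. With $G^{-1}(u)=\inf\{t:G(t)\ge u\}$, set

$$\xi=G^{-1}(U),\qquad\tilde\xi=\tilde G^{-1}(U),\qquad\zeta=H^{-1}(V),\qquad\tilde\zeta=\tilde H^{-1}(V).$$

Measure distances by

$$\rho(x,y)=|K(x)-K(y)|=\int\big|1_{\{x\le t\}}-1_{\{y\le t\}}\big|\,dK(t).$$

Since $\{\xi\le t\}=\{U\le G(t)\}$, and similarly for the other three variables, Fubini's theorem gives

$$\mathrm E\rho(\xi,\tilde\xi)=\int|\tilde G-G|\,dK,\qquad\mathrm E\rho(\zeta,\tilde\zeta)=\int|\tilde H-H|\,dK. \tag{6}$$

For $x\in\mathbb R$ and $s\ge0$, the interval $\{y:\rho(x,y)\le s\}$ has $dK$-measure at most $2s$. Hence

$$\mathrm P\big(\rho(x,\xi)\le s\big)\le2s,\qquad\mathrm P\big(\rho(x,\zeta)\le s\big)\le2s. \tag{7}$$

Suppose that exactly one of the relations $\xi\le\zeta$ and $\tilde\xi\le\tilde\zeta$ holds. Then one of the numbers $K(\xi)-K(\zeta)$ and $K(\tilde\xi)-K(\tilde\zeta)$ is nonpositive and the other is nonnegative. Each is therefore at most their difference in absolute value, so $\rho(\xi,\zeta)\le\rho(\xi,\tilde\xi)+\rho(\zeta,\tilde\zeta)$. It follows that

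$$\begin{aligned}\big|T(\tilde G,\tilde H)-T(G,H)\big|&\le\mathrm P\big(\rho(\xi,\zeta)\le2\rho(\xi,\tilde\xi)\big)+\mathrm P\big(\rho(\xi,\zeta)\le2\rho(\zeta,\tilde\zeta)\big)\\&\le4\,\mathrm E\rho(\xi,\tilde\xi)+4\,\mathrm E\rho(\zeta,\tilde\zeta).\end{aligned}$$

In the last step we applied (7), conditionally on $U$ in the first term and on $V$ in the second. The claim now follows from (6). $\square$

### 3.2 Increments of the Wilcoxon statistic

Let $\kappa=\min(k^*,n-k^*)$ and fix an integer $1\le m\le\kappa$. For $k\ne k^*$, let $B_k$ be the block of indices between $k$ and $k^*$:

$$B_k=\{i:\ \min(k,k^*)<i\le\max(k,k^*)\}.$$

The family

$$\mathcal B_m=\{B_k:\ 0\le k\le n,\ |k-k^*|\ge m\}$$

contains the two segments $L=B_0=\{1,\dots,k^*\}$ and $R=B_n=\{k^*+1,\dots,n\}$.

For $B\in\mathcal B_m$, the variables $X_i$, $i\in B$, have a common distribution function $F_B$. It equals $F_L=F$ if $B\subset L$, and $F_R=F(\cdot-\Delta_n)$ if $B\subset R$. Let $\hat F_B$ be their empirical distribution function, and define

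$$D_m(t)=\max_{B\in\mathcal B_m}\big|\hat F_B(t)-F_B(t)\big|,\qquad\eta_m=8\int D_m\,d(F_L+F_R). \tag{8}$$

The next proposition compares the error $\eta_m$ with the size of the change, measured by

$$\Theta_n=T(F_L,F_R)-\tfrac12=\int\big(F(y+\Delta_n)-F(y)\big)\,dF(y).$$

**Proposition 3.1.** *Let $\Theta_n\ne0$. If $4n\eta_m\le\kappa|\Theta_n|$, then $|\hat k-k^*|<m$.*

*Proof.* For index sets $A,B$, not necessarily disjoint, put

$$w(A,B)=\sum_{i\in A}\sum_{j\in B}\big(1_{\{X_i\le X_j\}}-1/2\big).$$

For $A,B\in\mathcal B_m$ we have $w(A,B)=|A||B|\big(T(\hat F_A,\hat F_B)-1/2\big)$. Thus Lemma 3.1 with $K=F_L+F_R$ yields

$$\Big|w(A,B)-|A||B|\big(T(F_A,F_B)-\tfrac12\big)\Big|\le|A||B|\,\eta_m. \tag{9}$$

Here $T(F_A,F_B)-1/2$ is zero if $A$ and $B$ lie in the same segment, and equals $\Theta_n$ if $A\subset L$ and $B\subset R$.

Let $|k-k^*|\ge m$ and $B=B_k$. We have $W_n(k^*)=w(L,R)$, while $W_n(k)$ equals $w(L\setminus B,R\cup B)$ for $k<k^*$ and $w(L\cup B,R\setminus B)$ for $k>k^*$. As $w$ is additive in each argument,

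$$W_n(k^*)-W_n(k)=\begin{cases}w(B,R)-w(L,B)+w(B,B),&k<k^*,\\ w(L,B)-w(B,R)+w(B,B),&k>k^*.\end{cases}$$

In both cases only the first term compares different segments. Let $N$ be the number of pairs in that term, so that $\kappa|B|\le N\le|L||R|$. By (9) and the hypothesis,

$$\big|W_n(k^*)-W_n(k)-N\Theta_n\big|\le|B|\big(|L|+|R|+|B|\big)\eta_m\le2n|B|\eta_m\le\tfrac12N|\Theta_n|.$$

Moreover, $\kappa\le n/2$ gives $\eta_m\le|\Theta_n|/8$. So (9), applied to $(L,R)$, shows that $W_n(k^*)/\Theta_n\ge\frac78|L||R|$. Consequently,

$$0<\frac{W_n(k^*)-W_n(k)}{\Theta_n}\le\frac32|L||R|<\frac{2W_n(k^*)}{\Theta_n}.$$

This implies $|W_n(k)|<|W_n(k^*)|$, and hence $\hat k\ne k$. $\square$

### 3.3 Proof of Theorem 2.1

The difference quotients of $F$ are bounded by $\|f\|_\infty$ and converge to $f$ almost everywhere. By dominated convergence,

$$\Theta_n/\Delta_n\to c:=\int f^2(y)\,dy>0.$$

In particular, $\Theta_n\ne0$ for large $n$.

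Lemma 4.2 below gives $\mathrm ED_m(t)\le C/\sqrt m$ for every $t$, so $\mathrm E\eta_m\le C/\sqrt m$ by Fubini's theorem. Proposition 3.1 and Markov's inequality now yield

$$\mathrm P\big(|\hat k-k^*|\ge m\big)\le\mathrm P\Big(\eta_m>\frac{\kappa|\Theta_n|}{4n}\Big)\le\frac{Cn}{\kappa|\Theta_n|\sqrt m},\qquad1\le m\le\kappa. \tag{10}$$

Fix $M>0$ and take $m=\lceil M/\Delta_n^2\rceil$. Since $n\Delta_n^2\to\infty$ and $\kappa/n\to\min(\theta,1-\theta)$, we have $m\le\kappa$ for large $n$. Therefore

$$\limsup_{n\to\infty}\mathrm P\Big(|\hat k-k^*|\ge\frac M{\Delta_n^2}\Big)\le\frac{C}{c\min(\theta,1-\theta)\sqrt M}.$$

The right side tends to zero as $M\to\infty$, which proves the first relation in (5). The second follows from $|\hat\theta-\theta|\le(|\hat k-k^*|+1)/n$ and $\Delta_n\to0$. $\square$

## 4 Auxiliary results

It remains to bound $\mathrm ED_m(t)$ for a fixed $t$. This is the only place where the dependence assumptions enter. Put $e_i(t)=1_{\{Y_i\le t\}}-F(t)$, and write $\|\cdot\|_2$ for the $L_2$ norm.

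The first lemma is a maximal inequality of the type proved by McLeish (1975). We give the argument in full. It starts with a standard approximation of indicators, compare Proposition 2.11 of Borovkova et al. (2001).

**Lemma 4.1.** *Under the assumptions of Theorem 2.1, for all $t\in\mathbb R$, $j\in\mathbb Z$ and $N\ge1$,*

$$\mathrm E\max_{1\le l\le N}\Big|\sum_{i=j+1}^{j+l}e_i(t)\Big|\le C\sqrt N.$$

*Proof.* Write $e_i=e_i(t)$ and $\mathrm E_p=\mathrm E(\,\cdot\mid\mathcal F_{-\infty}^p)$. For $r\ge1$ set

$$b_r=(2\|f\|_\infty+1)\sqrt{a_r},\qquad\gamma_r=(b_r+2\beta_r)^{1/2}.$$

By the Cauchy–Schwarz inequality and (4), $\sum_r\gamma_r\le(\sum_rr^2\gamma_r^2)^{1/2}(\sum_rr^{-2})^{1/2}<\infty$. We first show that

$$\|e_i-\mathrm E_{i+r}e_i\|_2\le\gamma_r,\qquad\|\mathrm E_{i-2r}e_i\|_2\le\gamma_r. \tag{11}$$

Let $Y'=\mathrm E(Y_i\mid\mathcal F_{i-r}^{i+r})$, $I=1_{\{Y_i\le t\}}$ and $I'=1_{\{Y'\le t\}}$. For every $\epsilon>0$,

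$$\mathrm P(I\ne I')\le\mathrm P(|Y_i-t|\le\epsilon)+\mathrm P(|Y_i-Y'|>\epsilon)\le2\|f\|_\infty\epsilon+a_r/\epsilon.$$

Letting $\epsilon\downarrow\sqrt{a_r}$ gives $\mathrm P(I\ne I')\le b_r$. Conditional expectation is the best $L_2$ approximation, so $\|e_i-\mathrm E_{i+r}e_i\|_2\le\|I-I'\|_2\le\gamma_r$.

Next, $Q=\mathrm E_{i-2r}e_i$ satisfies $\mathrm EQ=0$ and $|Q|\le1$. Since $I'$ is $\mathcal F_{i-r}^\infty$-measurable, (3) gives

$$\mathrm EQ^2=\mathrm E(QI)\le b_r+\mathrm{Cov}(Q,I')=b_r+\int_{-1}^1\mathrm{Cov}\big(1_{\{Q>u\}},I'\big)\,du\le\gamma_r^2.$$

This proves (11).

By (11), $e_i$ is the $L_2$ sum of the telescoping series

$$e_i=\sum_{s\in\mathbb Z}d_{i,s},\qquad d_{i,s}=\mathrm E_{i+s}e_i-\mathrm E_{i+s-1}e_i.$$

Its terms are orthogonal, and their norms $\psi_s=\|d_{i,s}\|_2\le1$ do not depend on $i$, by stationarity. Thus (11) says that $\sum_{s>r}\psi_s^2\le\gamma_r^2$ and $\sum_{s\le-2r}\psi_s^2\le\gamma_r^2$. In particular, each of $\psi_{r+1}$, $\psi_{-2r}$ and $\psi_{-2r-1}$ is at most $\gamma_r$, whence

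$$\sum_{s\in\mathbb Z}\psi_s\le3+3\sum_{r\ge1}\gamma_r\le C.$$

For fixed $s$, the sequence $(d_{i,s})_i$ consists of martingale differences for the filtration $(\mathcal F_{-\infty}^{i+s})_i$. The triangle inequality and Theorem 5.1 give

$$\mathrm E\max_{l\le N}\Big|\sum_{i=j+1}^{j+l}e_i\Big|\le\sum_{s\in\mathbb Z}\bigg\|\max_{l\le N}\Big|\sum_{i=j+1}^{j+l}d_{i,s}\Big|\bigg\|_2\le2\sqrt N\sum_{s\in\mathbb Z}\psi_s\le C\sqrt N.\qquad\square$$

A dyadic splitting turns this into an inequality of Hájek–Rényi type.

**Lemma 4.2.** *Under the assumptions of Theorem 2.1, the variable $D_m(t)$ in (8) satisfies $\mathrm ED_m(t)\le C/\sqrt m$ for all $t\in\mathbb R$ and $1\le m\le\kappa$.*

*Proof.* For $B\subset L$ we have $\hat F_B(t)-F_B(t)=|B|^{-1}\sum_{i\in B}e_i(t)$. For $B\subset R$ the same holds with $e_i(t-\Delta_n)$.

Fix an integer $p\ge0$ and one of the two segments. The blocks $B\in\mathcal B_m$ in this segment with $2^pm\le|B|<2^{p+1}m$ all lie in one window of $2^{p+1}m$ consecutive integers. The sum over such a block is a difference of two partial sums starting at the left end of the window. Applying Lemma 4.1 and summing over $p$ and both segments, we obtain

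$$\mathrm ED_m(t)\le C\sum_{p=0}^\infty\frac{\sqrt{2^{p+1}m}}{2^pm}\le\frac C{\sqrt m}.\qquad\square$$

*Remark 4.1.* The corresponding step in the arXiv version of Gerstenberger (2017) is Lemma 5.1, which gives the tail bound $C\epsilon^{-2}m^{-1/2}$ for a maximum of averages of length at least $m$. That bound yields the order $O_P(m^{-1/4})$, whereas the proof of Lemma 5.4 there uses $O_P(m^{-1/2})$. Lemma 4.2 provides the order $m^{-1/2}$.

## 5 Auxiliary result from the literature

The proof of Lemma 4.1 uses Doob's $L_2$ inequality in the following form.

**Theorem 5.1** (Doob, 1953, Chapter VII). *If $d_1,\dots,d_N$ are square integrable martingale differences, then*

$$\mathrm E\max_{1\le l\le N}\Big(\sum_{i=1}^ld_i\Big)^2\le4\sum_{i=1}^N\mathrm Ed_i^2.$$

## References

Antoch, J., Hušková, M. and Veraverbeke, N. (1995). Change-point problem and bootstrap. *J. Nonparametr. Stat.* **5**, 123–144.

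Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* **15**, 453–472.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35**, 1802–1826.

Betken, A. (2017). Change point estimation based on Wilcoxon tests in the presence of long-range dependence. *Electron. J. Stat.* **11**. arXiv:1612.08261.

Borovkova, S., Burton, R. and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. *Trans. Amer. Math. Soc.* **353**, 4261–4318.

Clémençon, S. and Depecker, M. (2013). Functional bipartite ranking: a wavelet-based filtering approach. arXiv:1312.5066.

Darkhovsky, B. S. (1976). A nonparametric method for the a posteriori detection of the "disorder" time of a sequence of independent random variables. *Theory Probab. Appl.* **21**, 178–183.

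Dehling, H., Fried, R., García, I. and Wendler, M. (2015). Change-point detection under dependence based on two-sample U-statistics. In *Asymptotic Laws and Methods in Stochastics*, Springer. arXiv:1304.2479.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. Ser. B* **39**, 262–268.

Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* **19**, 1471–1495.

Gerstenberger, C. (2017). Robust estimation of change-point location. arXiv:1701.02271, version of January 9, 2017.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* **3**, 829–839.

Vallender, S. S. (1974). Calculation of the Wasserstein distance between probability distributions on the line. *Theory Probab. Appl.* **18**, 784–786.
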